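# The Price of Memory in Exponential Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long record of noisy measurements can be fitted by $p$ complex exponentials after projection onto a small subspace, with almost no loss of precision. However, the subspace depends on the unknown frequencies, and these are normally found by storing the whole record. Here we determine what is lost when the record cannot be stored. Suppose that $n$ samples of a signal of norm at most $A$, where $A\ge n$, are contaminated by unit white Gaussian noise and read $K$ times using $B$ bits of memory. We show that the smallest worst-case mean squared error is $p\sqrt{n/(KB)}$, up to factors polynomial in $\log A$. This holds whenever $B$ exceeds $p$ by such a factor and $KB$ is at most a small multiple of $n$. The lower bound applies to every algorithm. The upper bound is attained in nearly linear time per pass by a piecewise exponential estimate, with no assumption on separation or damping. We also locate the threshold for statistical efficiency. For fixed $p$, nongrowing exponentials, and at least polylogarithmic memory, one pass retains nearly all of the Fisher information once the squared distance from the signal to all sums of $p-1$ exponentials exceeds $\sqrt{n/B}$ by a polylogarithmic factor. A logarithmic factor below this level, every one-pass algorithm loses nearly all of the information about some parameter of some signal.

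## 1. Introduction

Instruments can produce samples much faster than those samples can be stored. This raises the question of how much of a record must be kept in order to estimate a few parameters from it. Here we consider the *exponential fitting problem*, in which we observe
$$
y=x+g\in\mathbb C^n,\qquad x_t=\sum_{k=1}^p a_ke^{\omega_kt},\qquad 0\le t<n, \tag{1.1}
$$
where the $g_t$ are independent circular complex Gaussians with $\mathbb E|g_t|^2=1$. Hokanson [13] showed that little of $y$ is needed. If a subspace makes small angles with the range of the Jacobian of the model, then the least squares fit to the projected data is, to first order, nearly as precise as the full fit. His subspaces use a few Vandermonde columns for each exponential. To choose these columns, however, his algorithm takes a Fourier transform of the whole record, and it returns to the record whenever the subspace changes. The data must therefore be stored before they can be compressed.

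To ask what is possible without this storage, we consider *$(B,K)$-algorithms*. Such an algorithm reads $y_0,\dots,y_{n-1}$ in order $K$ times, carries at most $B$ bits from one sample to the next, and forms its estimate from its final state $\Sigma$. It knows its position in the record and may be randomized. We let $x$ range over the closed set
$$
\mathcal E_p:=\Big\{x\in\mathbb C^n:\ \text{for some } c\ne0,\ \ \sum_{j=0}^pc_jx_{t+j}=0\ \text{ for }0\le t<n-p\Big\}.
$$
This set contains the signals (1.1) for all complex $\omega_k$, along with their limits as frequencies merge. We assume that $\|x\|\le A$ in the 2-norm for a known $A\ge n\ge3$, and we write $\Lambda:=\log A$. Throughout, $c$ and $C$ are positive absolute constants, $C_p$ depends only on $p$, and $\widetilde O$ hides a factor $C\Lambda^C$.

Our main result is that, whenever $C\Lambda^Cp\le B\le cn/K$,
$$
\frac{c}{\log n}\;p\sqrt{\frac n{KB}}\ \le\ \inf_{(B,K)\text{-algorithms}}\ \ \sup_{x\in\mathcal E_p,\ \|x\|\le A}\mathbb E\|\widehat x-x\|^2\ \le\ C\Lambda^C\,p\sqrt{\frac n{KB}}. \tag{1.2}
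$$
The lower bound, proved in section 2, allows unlimited computation and holds even for undamped, well-separated exponentials. There we also show that a method limited to $m$ inner products with the data has worst-case error at least $cpn/m$, however it chooses them. Reusing memory therefore gains a square root over accumulating a subspace. The upper bound, proved in section 5, is attained by an algorithm that needs no initial guess and takes $\widetilde O(n)$ operations per pass. It combines the fast inner products of section 3 with the subspace of section 4, and it returns a piecewise sum of exponentials.

A rough calculation explains the square root. An exponential of energy $E$ rises above the noise in blocks of length $L=n/E$. There are $E$ such blocks and $L$ candidate frequencies, of which about $B$ can be tested in each block. One pass thus completes the search when $EB\ge n/E$. The main difficulty is to achieve this rate when the exponentials cluster, cancel, and differ greatly in size, so that energy may appear at a frequency without warning.

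In section 6 we turn to Fisher's efficiency, the measure of precision used in [13]. Let $\Delta(x):=\operatorname{dist}(x,\mathcal E_{p-1})$, so that $\Delta(x)^2$ is at most the energy of the weakest exponential. For fixed $p$, $\operatorname{Re}\omega_k\le0$, and $(\Lambda/\epsilon)^{C_p}\le B\le n$, we show that one pass retains a fraction $1-\epsilon$ of the Fisher information in every direction, provided that
$$
\Delta(x)^2\ge(\Lambda/\epsilon)^{C_p}\sqrt{n/B}. \tag{1.3}
$$
We also show that the factor $\sqrt{n/B}$ is necessary.

Exponential fitting without separation has been studied from two directions. Ostrovskii [17] determined the minimax error over $\mathcal E_p$ up to logarithmic factors, using a convex program that involves the whole record. Chen, Kane, Price, and Song [7], and recently Cai, Chen, Shao, and Wang [5], recover undamped sums from few samples. Their error bounds include the total energy of the noise, which is of order $n$ in (1.1). Methods with small memory are also common in practice, from the extended Kalman filter [2] to the semicoherent searches of gravitational wave astronomy [3]. We are not aware of an earlier determination of the best error attainable with a given amount of memory.

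Several of our ingredients have precedents. Memory and communication bounds for sparse estimation from independent samples appear in [4, 8, 11, 18, 19]. Our lower bound reduces exponential fitting to the sparse Gaussian mean problem of Braverman et al. [4], and we give a short proof in the style of those papers because section 6 needs an intermediate step. The filter in section 4 is Ostrovskii's. The inner products in section 3 adapt hashing techniques from streaming and sparse Fourier algorithms [6, 12, 15, 16], and sampling at several precisions follows [1, 14]. The new elements are the search that bounds the energy lost before a frequency is found, the resulting matching bounds, and the efficiency threshold.

## 2. An information perspective

In this section we bound the error of every algorithm from below. We first show that a short memory cannot notice most weak exponentials, and then convert this into a bound on the error. Algorithms may use a random string, independent of $y$, that does not count against their memory.

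### 2.1. Noticing one exponential

Fix $L\le n$. For $u\in\mathbb R^L$ define the periodic signal
$$
x(u)_t:=L^{-1/2}\sum_{k=0}^{L-1}u_ke^{2\pi ikt/L}.
$$
Split the record into $J=\lceil n/L\rceil\le2n/L$ blocks of length $L$, completing the last with samples that the algorithm ignores. The unitary discrete Fourier transforms (DFTs) $Y_1,\dots,Y_J$ of the blocks are independent, and each equals $u$ plus unit white noise.

Let $\Pi$ list the memory state at the end of every block of every pass. Let $P_u$ be the joint law of $\Pi$ and the random string. Write $e_k$ for the coordinate vectors and $\mathrm{TV}$ for total variation distance. Set $\mu_0:=c/\sqrt{\log n}$ with $c$ sufficiently small.

**Lemma 2.1.** *For every $(B,K)$-algorithm, every $u\in\mathbb R^L$, and $0\le\mu\le\mu_0$,*
$$
\frac1L\sum_{k=0}^{L-1}\mathrm{TV}(P_u,P_{u+\mu e_k})\le\frac{\sqrt{2nKB}}L+n^{-5}.
$$

*Proof.* We fix the random string and average over it at the end. All expectations are taken at $u$. The likelihood ratio for adding $\mu e_k$ in block $b$ is
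$$
\ell_{b,k}=\exp\big(2\mu\operatorname{Re}(Y_{b,k}-u_k)-\mu^2\big).
$$
Clip it to $[3/4,5/4]$ and subtract the mean, obtaining $\psi_{b,k}$. These variables are independent, have mean zero, and satisfy $|\psi_{b,k}|\le1/2$. Clipping occurs with probability at most $2e^{-c/\mu^2}$, so Cauchy–Schwarz and the choice of $\mu_0$ give $\mathbb E|\ell_{b,k}-1-\psi_{b,k}|\le n^{-6}$. Let $Q_k$ be the law of $\Pi$ when each block is reweighted by $1+\psi_{b,k}$. Then $\mathrm{TV}(Q_k,P_{u+\mu e_k})\le n^{-5}$.

The event $\Pi=\pi$ says that each block maps its $K$ incoming states to its $K$ outgoing states. It is therefore a product of conditions on the separate blocks. Putting $m_{b,k}(\pi):=\mathbb E[\psi_{b,k}\mid\Pi=\pi]$, we obtain
$$
\frac{Q_k(\pi)}{P_u(\pi)}=\prod_b\big(1+m_{b,k}(\pi)\big).
$$
Since $\mathbb Em_{b,k}=0$ and $-\log(1+m)\le-m+m^2$ for $|m|\le1/2$, the relative entropy satisfies $\mathrm{KL}(P_u\|Q_k)\le\sum_b\mathbb Em_{b,k}^2$.

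For fixed $\pi$, let $m$ be the array of all $m_{b,k}(\pi)$. Jensen's inequality and Hoeffding's lemma give
$$
e^{\|m\|^2}\le\mathbb E\big[e^{\langle m,\psi\rangle}\mid\Pi=\pi\big]\le\frac{e^{\|m\|^2/2}}{P_u(\pi)}.
$$
Thus $\|m\|^2\le2\log(1/P_u(\pi))$. As $\Pi$ takes at most $2^{KBJ}$ values, $\sum_k\mathrm{KL}(P_u\|Q_k)\le2KBJ\le4nKB/L$. Pinsker's inequality and Cauchy–Schwarz complete the proof. ∎

### 2.2. A lower bound on the error

**Theorem 2.2.** *Let $p\le B$ and $KB\le cn$. For every $(B,K)$-algorithm there is a sum $x$ of $p$ undamped exponentials, with frequencies at least $2\pi/n$ apart and $\|x\|\le n$, such that*
$$
\mathbb E\|\widehat x-x\|^2\ge\frac{c}{\log n}\;p\sqrt{\frac n{KB}}.
$$

*Proof.* Take $\mu=\mu_0$ and $L=\lceil C\sqrt{nKB}\rceil$ with $C$ large, so that $Cp\le L\le n$. Let $u=\mu1_{\mathcal S}$ for a uniformly random set $\mathcal S$ of $p$ indices. Let $\widehat u$ be the average of the DFTs of the complete blocks of $\widehat x$. By convexity,
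$$
\|\widehat x-x(u)\|^2\ge\frac n{2L}\|\widehat u-u\|^2.
$$
Let $\widehat{\mathcal S}$ index the $2p$ largest entries of $\widehat u$.

We may generate $\mathcal S$ by drawing a set $\mathcal S'$ of size $p-1$ and then a uniform index $k\notin\mathcal S'$. If the signal were $x(\mu1_{\mathcal S'})$, then $k$ would lie in $\widehat{\mathcal S}$ with probability at most $4p/L$. By Lemma 2.1, adding the $k$th exponential raises this probability by at most $2\sqrt{2nKB}/L+2n^{-5}$. The total is at most $1/2$, so $\mathbb E|\mathcal S\setminus\widehat{\mathcal S}|\ge p/2$.

If every $k\in\mathcal S\setminus\widehat{\mathcal S}$ has $|\widehat u_k|\le\mu/2$, each contributes $\mu^2/4$ to $\|\widehat u-u\|^2$. Otherwise each index of $\widehat{\mathcal S}\setminus\mathcal S$ contributes this much, and there are at least $p$ of them. Hence $\mathbb E\|\widehat u-u\|^2\ge p\mu^2/8$, which gives the result. ∎

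### 2.3. Accumulating inner products

A projected method that keeps all of its inner products pays more.

**Proposition 2.3.** *Let $p\le cn$ and $1\le m\le n$. Suppose an estimator accesses $y$ only through $m$ inner products $w_j^*y$, each chosen using the earlier ones. Then $\mathbb E\|\widehat x-x\|^2\ge cpn/m$ for some $x\in\mathcal E_p$ with $\|x\|\le n$.*

*Proof.* We may assume that the $w_j$ are orthonormal. Take $L=n$, and now let $P_u$ be the law of the observations and the random string. The chain rule gives
$$
\sum_k\mathrm{KL}(P_u\|P_{u+\mu e_k})=\mu^2\,\mathbb E\sum_{j,k}|w_j^*x(e_k)|^2=\mu^2m.
$$
With $\mu^2=cn/m$, the average total variation is a small constant. The proof of Theorem 2.2 then applies with this bound in place of Lemma 2.1. ∎

## 3. Fast inner products in limited memory

We now construct two tools: a window with little spectral leakage, and a way to estimate a whole band of Fourier coefficients using fewer accumulators than there are coefficients.

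Let $R$ be the least power of two above $C_0\Lambda$, and set $s:=128pR^2$. We call a quantity *negligible* if it is at most $(AR)^C2^{-R}$. We take the constant $C_0$ so large that every negligible quantity below is at most $\delta:=A^{-10}$.

Our algorithms clip each sample at modulus $A+R$ and compute with words of $O(R)$ bits. Clipping occurs with negligible probability. All stored numbers are polynomially bounded in $A$ and $R$, so the rounding errors in our sums and Fourier transforms are negligible. From here on, memory includes all working storage.

### 3.1. A flat window

**Lemma 3.1.** *For each power of two $L\ge4R$ there is a sequence $w$ supported in $[0,L)$, with $0\le w_t\le1$ and $w_t=1$ on $[L/4,3L/4)$, such that*
$$
|\widehat w(\varphi)|:=\Big|\sum_tw_te^{-i\varphi t}\Big|\le L2^{-R}\qquad\text{for }8\pi R/L\le|\varphi|\le\pi .
$$
*Each value of $w$ or $\widehat w$ can be computed in $\widetilde O(1)$ operations.*

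*Proof.* Let $\ell=L/(4R)$. Convolve the indicator of $[0,3L/4)$ with $R$ copies of the uniform distribution on $[0,\ell)$. The support and flatness follow immediately. Each copy multiplies $\widehat w$ by a geometric sum of modulus at most $\pi/(\ell|\varphi|)\le1/2$ on the stated range. The generating function
$$
\frac{(1-z^{3L/4})(1-z^\ell)^R}{\ell^R(1-z)^{R+1}}
$$
gives $\widehat w$ in closed form, and gives $w_t$ as a sum of $O(R)$ products of binomial coefficients. ∎

We call the middle half of an interval its *core*.

### 3.2. Estimating a band

**Lemma 3.2.** *Let $s\le M\le N\le L\le n$, where $M,N,L$ are powers of two. Let $h\in\mathbb C^L$ have polynomially bounded entries and DFT $z$, and let $\mathcal B$ be a band of $N$ consecutive indices. There is a randomized procedure that reads the entries of $h$ once, in any order, using $\widetilde O(M)$ bits and $\widetilde O(L)$ operations. It can then produce an estimate $Z_k$ for any $k\in\mathcal B$ in $\widetilde O(1)$ operations. For each fixed set $\Omega$ of at most $s$ indices, except with negligible probability,*
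$$
\max_{k\in\mathcal B}|Z_k-z_k|\le\tfrac12\sqrt{\nu/M}+\delta,\qquad\nu:=\min\big\{\|z_{\Omega^c}\|^2,\ N\|z_{\Omega^c}\|_\infty^2\big\}.
$$

*Proof.* Extend $z$ and $\Omega$ periodically. Let $\gamma$ be the window of length $2N$, translated so that its core is $\mathcal B$, and let $\mathcal B^+$ be the interval supporting it. Then $\mathcal B^+$ contains at most $2s$ points of $\Omega$, and $\sum_{k\in\mathcal B^+\setminus\Omega}|z_k|^2\le2\nu$. Define
$$
f(u):=\sum_k\gamma_kz_ke^{2\pi iku}=L^{-1/2}\sum_th_t\,G(u-t/L),\qquad G(u):=\sum_k\gamma_ke^{2\pi iku}.
$$
Draw $q$ uniformly from the first $512MR$ primes, and draw $\alpha$ uniformly from the multiples of $1/(2N)$ in $[0,1)$. For $k\in\mathcal B$,
$$
F_k:=\frac1q\sum_{j=0}^{q-1}f(\alpha+j/q)\,e^{-2\pi ik(\alpha+j/q)}
=z_k+\sum_{\substack{k'\equiv k\ (\mathrm{mod}\ q)\\k'\ne k}}\gamma_{k'}z_{k'}e^{2\pi i(k'-k)\alpha}.
$$
A nonzero difference of points of $\mathcal B^+$ has at most $R$ prime divisors. Hence each $k'$ enters the last sum with probability at most $1/(512M)$, and some $k'\in\Omega$ enters with probability at most $1/256$. The terms with $k'\notin\Omega$ are orthogonal with respect to $\alpha$, so their sum has second moment at most $\nu/(256M)$. By Markov's inequality, $|F_k-z_k|^2\le\nu/(8M)$ with probability at least $0.96$.

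Make $2R+1$ independent draws, and form $Z_k$ from the medians of the real and imaginary parts. The stated bound then fails for a given $k$ with probability at most $2^{-R}$.

It remains to count the cost. By Chebyshev's bound, $q=\widetilde O(M)$, so we can accumulate the $q$ values of $f$. By Lemma 3.1, $G(u)$ is negligible unless $u$ is within $2R/N$ of an integer. Each $h_t$ therefore needs to update only $4Rq/N+1=\widetilde O(1)$ accumulators. One fast Fourier transform of length $q$ then gives every $F_k$, up to the known factor $e^{-2\pi ik\alpha}$. ∎

## 4. A subspace common to many blocks

Clustered or damped exponentials need not be concentrated near their nominal frequencies. Nevertheless, away from the ends of the record, one small set of frequencies represents the signal in every nearby block.

Let $T\ge s$ be a power of two. A *segment* is an interval of length $T$ that is the middle fifth of an interval $I'\subset[0,n)$. We write $I$ for the middle three fifths of $I'$. For a block $[t_0,t_0+L)$, the *windowed DFT* of $x$ is
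$$
\xi_k:=L^{-1/2}\sum_{t=0}^{L-1}w_t\,x_{t_0+t}\,e^{-2\pi ikt/L}.
$$

**Lemma 4.1.** *Let $x\in\mathcal E_p$ with $\|x\|\le A$, and fix a segment. For each power of two $L$ with $4R\le L\le T$, there is a set $\Omega$ of at most $s$ indices such that $\|\xi_{\Omega^c}\|$ is negligible for every block of length $L$ in $I$.*

*Proof.* We begin with the filter of [17, Prop. 2.1]. Put $m=T/R$. The vectors $(x_t,\dots,x_{t+m-1})$ span a subspace of dimension at most $p$. This is trivial if $m\le p$, and otherwise they satisfy $m-p$ independent equations. Let $P$ be the orthogonal projector onto this subspace, and set
$$
\phi_d:=\frac1m\sum_{j-l=d}P_{jl}.
$$
Averaging the identities $x_{t+j}=\sum_lP_{jl}x_{t+l}$ shows that $\phi*x=x$ at every point at distance at least $m-1$ from the ends of $I'$. Hence $\phi^{*R}*x=x$ on $I$, using only samples in $I'$. Moreover $\widehat\phi(\varphi)=m^{-1}v^*Pv\in[0,1]$, where $v_j=e^{ij\varphi}$, and
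$$
\sum_{j=0}^{5T-1}\widehat\phi\Big(\frac{2\pi j}{5T}\Big)=5T\phi_0\le5pR.
$$
So at most $10pR$ of these values exceed $1/2$.

Expand $x$ on $I'$ in its DFT and apply $\phi^{*R}$ cyclically. The other frequencies are reduced by a factor of at least $2^{R}$. Thus, on $I$ and up to an error of norm $2^{-R}A$, the signal is a sum of at most $10pR$ undamped exponentials. By Cauchy–Schwarz, the moduli of their coefficients sum to at most $A$.

Let $\Omega$ contain those $k$ for which $2\pi k/L$ is within $8\pi R/L$ of one of these frequencies. Then $|\Omega|\le10pR(8R+1)\le s$, and Lemma 3.1 bounds the remaining $\xi_k$. ∎

## 5. A streaming exponential fitting algorithm

If $\Omega$ were known, we could project each block onto the corresponding windowed Vandermonde columns and incur an error of $\widetilde O(p)$ per block. Instead we must learn $\Omega$ while the data go by. Section 5.1 describes this search, section 5.2 compresses its output, and section 5.3 assembles the estimate.

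Fix a power of two $M$ with $s\le M\le n/K$, and fix a segment of length $T$. Let $L_0$ be the power of two in $[\sqrt{nMK},2\sqrt{nMK})$, and put
$$
M_T:=\min\{M,T\},\qquad L:=\min\{L_0,T\}.
$$
Then $s\le M_T\le L$. Take blocks of length $L$ whose cores tile the segment. These blocks lie in $I$. Alternate blocks form two families, each consisting of $T/L$ disjoint blocks, and we process the families separately.

### 5.1. Updating the subspace

In each block, let $z$ and $\xi$ be the windowed DFTs of $y$ and $x$. Set $\beta:=2\sqrt R$ and $\beta_N:=\beta\sqrt{N/M_T}$.

**Algorithm 5.1.** Start with an empty set $\mathcal T$ of tracked indices. In each block of each pass, do the following.

1. Accumulate $z_k$ for every $k\in\mathcal T$.
2. At the same time, for each $N\in\{M_T,2M_T,\dots,L\}$, draw one of the $L/N$ bands $[jN,(j+1)N)$ uniformly at random. Apply Lemma 3.2 to this band, with $M_T$ in place of $M$. Call $k$ *detected at level $N$* if it lies in the band and $|Z_k|>3\beta_N$.
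3. In the last pass, output $\widehat\xi$. If $k\in\mathcal T$, set $\widehat\xi_k=z_k$. If $k\notin\mathcal T$ is detected at level $L$, set $\widehat\xi_k$ to the estimate from that level. Set all other entries to zero.
4. Add every detected index to $\mathcal T$.

The levels are arranged so that the chance of detecting an index is proportional to the error caused by missing it. This limits the total loss, however the energy is distributed in time.

**Lemma 5.2.** *Except with negligible probability, $|\mathcal T|\le s$ throughout, and*
$$
\sum_b\|\widehat\xi^{(b)}-\xi^{(b)}\|^2\le CsR^2\sqrt{\frac n{MK}},
$$
*where the sum is over the blocks of the family.*

*Proof.* Let $\Omega$ be given by Lemma 4.1. Each $z_k-\xi_k$ is complex Gaussian with variance at most one. Hence, except with negligible probability, the following hold in every block and at every level:
$$
|z_k-\xi_k|\le\sqrt R,\qquad |z_k|\le\beta\ \ (k\notin\Omega),\qquad |Z_k-z_k|\le\beta_N .
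$$
The last inequality is Lemma 3.2 with $\nu\le N\beta^2$.

Two consequences follow. First, a detected index has $|z_k|>2\beta_N$, so it lies in $\Omega$. Thus $\mathcal T\subset\Omega$, and the error outside $\Omega$ is negligible. Second, an index in the chosen band with $|\xi_k|>5\beta_N$ is detected.

Fix $k\in\Omega$. For a block $b$ with $|\xi_k^{(b)}|>5\beta$, let $N_b$ be the largest level with $|\xi_k^{(b)}|>5\beta_{N_b}$, and put $\pi_b:=N_b/L$. For all other blocks put $\pi_b:=0$. Call a block *lucky* if $\pi_b>0$ and its band at level $N_b$ contains $k$. The numbers $\pi_b$ depend only on $x$. These events are independent across blocks and passes, and have probabilities $\pi_b$. After a lucky block, $k$ is tracked.

When $k$ is tracked, its squared error is at most $\beta^2$. Suppose that it is not tracked. If it is detected at level $L$, then $|\xi_k|>\beta_L$ and the error is at most $2\beta_L$. If it is not, the error is $|\xi_k|\le5\beta_L$. In both cases the error is at most $\min\{2|\xi_k|,5\beta_L\}$. When $0<\pi_b<1$, maximality of $N_b$ gives $|\xi_k|^2\le50\beta^2(L/M_T)\pi_b$. Together with the cases $\pi_b=0$ and $\pi_b=1$, this yields
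$$
|\widehat\xi^{(b)}_k-\xi^{(b)}_k|^2\le100\beta^2+200\beta^2\frac L{M_T}\,\pi_b. \tag{5.1}
$$

We claim that, except with probability $e^{-R}$, the sum of $\pi_b$ over the untracked blocks of the last pass is at most $2R/K$. A run of blocks whose $\pi_b$ sum to more than $R$ contains a lucky block, except with probability $e^{-R}$. If $K=1$, apply this to the shortest initial run with sum above $R$, if there is one. That run has sum at most $R+1$. If $K\ge2$ and $(K-1)\sum_b\pi_b>R$, then $k$ is tracked before the last pass. Otherwise $\sum_b\pi_b\le R/(K-1)\le2R/K$. This proves the claim.

Summing (5.1), the total squared error at $k$ is at most
$$
100\beta^2\frac TL+400\beta^2\frac{RL}{M_TK}.
$$
By the choice of $L$, both $T/L$ and $L/(M_TK)$ are at most $2\sqrt{n/(MK)}$. Summing over $k\in\Omega$ completes the proof. ∎

### 5.2. Compressing a segment

There are too many blocks to store all of the $\widehat\xi^{(b)}$. We therefore compress them as they are produced.

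**Proposition 5.3.** *Using $K$ passes, $\widetilde O(M)$ bits, and $\widetilde O(T)$ operations per pass, one can compute a sum $\widehat x$ of $s$ undamped exponentials such that, except with negligible probability,*
$$
\sum_{t\in\text{core of the segment}}|\widehat x_t-x_t|^2\le\rho:=CsR^2\sqrt{\frac n{MK}}.
$$
*Only samples within $T/4$ of the segment are used.*

*Proof.* On the core of block $b$, define $\widetilde x$ as the inverse DFT of $\widehat\xi^{(b)}$. The window equals one there, so Lemma 5.2 gives $\|\widetilde x-x\|^2\le\rho_0$ on the whole segment, where $\rho_0=CsR^2\sqrt{n/(MK)}$.

Multiply these values by the window of length $T$. Feed them to the procedure of Lemma 3.2, with parameters $(M_T,T,T)$ in place of $(M,N,L)$ and with independent randomness. Let $z$ now denote the DFT of this input. Apply Lemma 4.1 with block length $T$, and enlarge $\Omega$ to exactly $s$ indices. Then $z$ is within $\sqrt{\rho_0}$ of the windowed DFT of $x$ on the segment. Also $\|z_{\Omega^c}\|\le\sqrt{\rho_0}+\delta$, and so
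$$
\eta:=\max_k|Z_k-z_k|\le C\sqrt{\rho_0/s}.
$$

Keep the set $H$ of the $s$ largest estimates, and let $Z_H$ be zero elsewhere. Pair each $k\in\Omega\setminus H$ with a distinct $k'\in H\setminus\Omega$. Then $|z_k|\le|z_{k'}|+2\eta$, which gives
$$
\|Z_H-z\|^2\le3\|z_{\Omega^c}\|^2+9s\eta^2\le C\rho_0 .
$$
The inverse DFT of $Z_H$ is the required $\widehat x$.

For the cost, there are $O(\log n)$ levels, and each uses $\widetilde O(M)$ bits and $\widetilde O(L)$ operations per block. Step 1 and the evaluation of $\widetilde x$ involve at most $s$ frequencies. We process them $s$ consecutive samples at a time with the nonuniform fast Fourier transform. This evaluates $s$ exponential sums of length $s$, or the transposed sums, to relative accuracy $2^{-CR}$ in $\widetilde O(s)$ time and storage [9]. If $\mathcal T$ or a stored number exceeds its allotted size, the procedure stops and returns zero. ∎

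### 5.3. Assembling the estimate

**Theorem 5.4.** *Let $B\ge C\Lambda^Cp$ and $KB\le n$. There is a $(B,K)$-algorithm taking $\widetilde O(n)$ operations per pass such that, for every $x\in\mathcal E_p$ with $\|x\|\le A$,*
$$
\mathbb E\|\widehat x-x\|^2\le C\Lambda^C\,p\sqrt{\frac n{KB}}.
$$

*Proof.* Let $T_0$ be the least power of two that is at least $s$. Consider a time $t$ whose distance $d$ from the nearer end of the record is at least $4T_0$. Choose the power of two $T$ with $4T\le d<8T$. The dyadic interval of length $T/2$ containing $t$ is the core of a segment, because the corresponding $I'$ stays within $3T$ of $t$. Only $O(1)$ segments of each length arise.

Run Proposition 5.3 on all of these segments simultaneously, and estimate $x_t$ from the segment chosen for $t$. At the remaining times, of which there are at most $8T_0$, store $y_t$ as the estimate. Except with negligible probability, the total squared error is $O(\rho\log n+T_0R)$.

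Clipping the entries of $\widehat x$ at modulus $A$ cannot increase the error, and it bounds the squared error by $4nA^2$ on the exceptional event. The memory used is $\widetilde O(M)$. Taking the largest power of two $M$ that fits in $B$ bits gives the result. ∎

Theorems 2.2 and 5.4 establish (1.2). If an estimate in $\mathcal E_p$ is required, the point of $\mathcal E_p$ nearest to $\widehat x$ is also a function of the final state, and its squared error is at most four times as large. Our time and working storage bounds do not cover the computation of that point.

## 6. A statistical perspective

The bound (1.2) concerns the worst signal. We now ask when limited memory costs essentially nothing. For a signal (1.1) with $\Delta(x)>0$, the range of the Jacobian is
$$
\mathcal J:=\operatorname{span}\{(e^{\omega_kt})_t,\ (te^{\omega_kt})_t:\ 1\le k\le p\}.
$$
A parameter direction moves $x$ along some $v\in\mathcal J$. The score of the full data in this direction is $2\operatorname{Re}v^*g$, and its Fisher information is $2\|v\|^2$. Differentiating under the integral shows that the score of the final state $\Sigma$ is the conditional expectation of the full score. We therefore define
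$$
\operatorname{eff}(x):=\min_{0\ne v\in\mathcal J}\frac{\mathbb E\big(\mathbb E[2\operatorname{Re}v^*g\mid\Sigma]^2\big)}{2\|v\|^2}\in[0,1].
$$
The ratio of the determinants of the two real information matrices, which is the analogue of the D-efficiency in [13], lies between $\operatorname{eff}(x)^{4p}$ and $\operatorname{eff}(x)$.

### 6.1. Below the threshold

**Theorem 6.1.** *Let $p\le B$ and $0<\epsilon<1/2$. Suppose that*
$$
E:=\frac{c\,\epsilon^3}{\log n}\sqrt{\frac n{KB}}\ge1,
$$
*where $c$ is a sufficiently small absolute constant. For every $(B,K)$-algorithm there is a sum $x$ of $p$ undamped exponentials with $\|x\|\le n$, $\Delta(x)^2\ge E$, and $\operatorname{eff}(x)\le\epsilon$. This remains true if the random string is included in $\Sigma$.*

*Proof.* Put $\gamma=(\epsilon/9)^3$ and $L=\lceil\sqrt{nKB}/\gamma\rceil$. The hypotheses give $2p\le L\le n/2$, $n^{-5}\le\gamma$, and $\mu_0^2n/(4L)\ge E$.

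Fix a set $\mathcal S'$ of $p-1$ indices and let $u=\mu_01_{\mathcal S'}$. Set $h=\sqrt\gamma$ and $\mu'=\mu_0-h\sqrt{L/n}\ge0$. Applying Lemma 2.1 at both $\mu_0$ and $\mu'$, we find $k\notin\mathcal S'$ with
$$
\mathrm{TV}(P_{u+\mu_0e_k},P_{u+\mu'e_k})\le10\gamma.
$$
Let $x=x(u+\mu_0e_k)$, and let $v=-\sqrt{L/n}\,x(e_k)$, a unit vector in $\mathcal J$.

Write $V=\mathbb E[2\operatorname{Re}v^*g\mid\Sigma]$ for the conditional score at $x$. Let $U(t)$ be the mean of the fixed statistic $\operatorname{sign}V$ when the signal is $x+tv$. Differentiating the Gaussian density gives $U'(0)=\mathbb E|V|$ and $|U''|\le4$. Since $|U(h)-U(0)|\le20\gamma$, Taylor's theorem gives $\mathbb E|V|\le22\sqrt\gamma$. Also $\mathbb EV^4\le12$ by Jensen's inequality. Hölder's inequality now yields
$$
\mathbb EV^2\le(\mathbb E|V|)^{2/3}(\mathbb EV^4)^{1/3}\le18\gamma^{1/3}=2\epsilon .
$$

To bound $\Delta(x)$, let $m=L\lfloor n/(2L)\rfloor\ge n/4$. The $m\times m$ Hankel matrix of $x$ has $p$ singular values equal to $\mu_0m/\sqrt L$. The Hankel matrix of any $x'\in\mathcal E_{p-1}$ has rank at most $p-1$, and the two matrices differ by at most $\sqrt m\|x-x'\|$ in norm. Hence $\Delta(x)^2\ge\mu_0^2m/L\ge E$. ∎

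### 6.2. Above the threshold

For stronger signals, early samples can be used to choose the projection applied to later ones. Here $p$ is fixed, and the constants in section 3 may depend on $p$. In particular, we take $C_0$ so large that negligible quantities are at most $A^{-10p}$. The proof uses two lemmas from Appendix A.

**Theorem 6.2.** *Let $0<\epsilon<1/2$ and $(\Lambda/\epsilon)^{C_p}\le B\le n$. There is a $(B,1)$-algorithm taking $\widetilde O(n)$ operations such that $\operatorname{eff}(x)\ge1-\epsilon$ for every signal (1.1) with $\operatorname{Re}\omega_k\le0$, $\|x\|\le A$, and*
$$
\Delta(x)^2\ge(\Lambda/\epsilon)^{C_p}\sqrt{n/B}.
$$

*Proof.* Let $\kappa$ be $\epsilon$ divided by a large constant depending on $p$. Put $\Xi:=32\pi R$, and let $\Gamma$ be the least power of two above $600p\,\Xi T_0/\kappa^3$.

*The algorithm.* For every power of two $T\ge T_0$ with $8T<n$, apply Proposition 5.3 to the segment $[2T,3T)$, with $K=1$. We call this the *pilot* at scale $T$. It finishes before time $4T$, and we store its set $\Theta_T$ of frequencies, with $\Theta_T=\{0\}$ if it stops early. We choose $M$ as large as possible subject to all pilots together using at most $B/2$ bits.

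Divide time into *pieces*. The times $t<\Gamma$ are single pieces, and each interval $[2^j,2^{j+1})$ with $2^j\ge\Gamma$ is cut into $\Gamma$ equal pieces. For each piece $P$, store
$$
\sum_{t\in P,\ t<n}e^{t/n-i\theta t}\,y_t\qquad\text{for all }\ \theta\in\{0\}\cup\bigcup_{8T\le\min P}\Theta_T. \tag{6.1}
$$
These sums need $\widetilde O(\Gamma)\le B/2$ bits and $\widetilde O(1)$ operations per sample.

*Approximating a basis.* Let $f$ be one of the $2p$ sequences of Lemma A.1, with parameters $\alpha$ and $\tau$. We construct an approximation $f^\sharp$ from the modulations that appear in (6.1).

If $\tau\le64T_0/\kappa$, let $f^\sharp$ be the restriction of $f$ to $t<\Gamma$. By (A.1), $\|f-f^\sharp\|^2\le4p\tau/\Gamma\le\kappa$.

Otherwise, choose the power of two $T\in(\kappa\tau/64,\kappa\tau/32]$. Then $T_0\le T\le\tau$, and $8T<n$ because $\tau\le2n$. Let $\theta$ be the element of $\Theta_T$ nearest to $\arg\alpha$. Our hypothesis on $\Delta(x)$ implies that of Lemma A.2. Hence, except with negligible probability, $|\theta-\arg\alpha|\le64\Xi/(\kappa\tau)$ modulo $2\pi$.

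Put $u_t=e^{-i\theta t}f_t$, and let $\mathsf S$ denote delay by one sample. On this event, (A.1) gives
$$
\|u-\mathsf S^hu\|^2=2-2\operatorname{Re}(\alpha e^{-i\theta})^h\le2h|1-\alpha e^{-i\theta}|\le\frac{130\,\Xi h}{\kappa\tau}.
$$
Let $t_*=4p\tau/\kappa$, and let $\ell$ be the largest power of two not exceeding $\max\{1,t_*/\Gamma\}$. Replace $u$ on each dyadic interval of length $\ell$ by its mean, obtaining $\bar u$. Writing each variance in terms of pairwise differences,
$$
\|u-\bar u\|^2\le\frac1\ell\sum_{h=1}^{\ell-1}\|u-\mathsf S^hu\|^2\le\frac{520p\,\Xi}{\kappa^2\Gamma}\le\kappa .
$$
A piece that starts before $t_*$ is a dyadic interval of length at most $\ell$, so $\bar u$ is constant on it. Define $f^\sharp_t=e^{i\theta t}\bar u_t$ on the pieces that start in $[8T,t_*)$, and $f^\sharp_t=0$ elsewhere. By (A.1), the energy of $f$ before $8T$ and after $t_*$ is at most $16T/\tau+4p\tau/t_*\le2\kappa$.

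In both cases $\|f^\sharp\|\le1$ always, and so $\mathbb E\|f-f^\sharp\|^2\le4\kappa$.

*Recovering the score.* Given $v\in\mathcal J$, write $v_t=e^{t/n}\sum_jb_jf^{(j)}_t$ as in Lemma A.1. Replace each $f^{(j)}$ by its approximation to obtain $v^\sharp\in\mathbb C^n$. For our choice of $\kappa$,
$$
\mathbb E\|v-v^\sharp\|^2\le\tfrac\epsilon2\|v\|^2.
$$
The inner product $(v^\sharp)^*y$ is a combination of the sums (6.1). Its coefficients are bounded by $C_p\|v\|$ and are determined by $x$, $v$, and the stored sets $\Theta_T$. Hence, for fixed $x$ and $v$, some function of $\Sigma$ equals
$$
2\operatorname{Re}(v^\sharp)^*(y-x)=2\operatorname{Re}(v^\sharp)^*g,
$$
up to clipping and rounding errors whose root mean square is a negligible multiple of $\|v\|$.

Each $v^\sharp_t$ depends only on samples before $t$ and on the algorithm's random bits. The terms of $(v-v^\sharp)^*g$ are therefore martingale differences, and
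$$
\mathbb E\big(2\operatorname{Re}(v-v^\sharp)^*g\big)^2=2\,\mathbb E\|v-v^\sharp\|^2\le\epsilon\|v\|^2 .
$$
The conditional expectation is the best mean square approximation to the score by a function of $\Sigma$. Thus the information lost is at most $2\epsilon\|v\|^2$, out of a total of $2\|v\|^2$. ∎

## 7. Discussion

We have shown that, up to logarithmic factors and in the ranges stated, the single quantity $\sqrt{n/(KB)}$ is the worst-case price per exponential of limited memory. For one pass, fixed $p$, and nongrowing exponentials, it is also the signal strength above which this price disappears. A projection that is chosen while the data arrive is then nearly as informative as one chosen with knowledge of the true frequencies.

Several questions remain. We have not optimized the logarithmic factors or tested the algorithm numerically, and its constants are large. Theorem 6.2 concerns the information in the stored state, and does not analyze a particular optimizer applied to that state. Its threshold also grows at least exponentially with $p$. Is this growth necessary in one pass, where informative samples may go by before a cluster becomes visible? Finally, our search uses the fact that a block of length $L$ has only about $L$ distinguishable frequencies. Models such as chirps have many more templates than samples, and the price of memory for them may follow a different law.

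## Appendix A. Two lemmas on exponential sums

Here $n\ge2p$, and the numbers $\zeta_k:=e^{\omega_k}$ are distinct and lie in the closed unit disk. Set
$$
r:=e^{-1/n},\qquad\tau_k:=\frac1{1-r|\zeta_k|}\le2n.
$$
We use two standard facts about the Hardy space of the disk [10]. First, for $|\alpha_j|<1$, the Takenaka–Malmquist functions
$$
F_j(z)=\frac{\sqrt{1-|\alpha_j|^2}}{1-\alpha_jz}\prod_{l<j}\frac{z-\overline{\alpha_l}}{1-\alpha_lz},\qquad1\le j\le m,
$$
form an orthonormal basis for the rational functions with denominator $\prod_j(1-\alpha_jz)$ and numerator of degree less than $m$. Second, the distance in $\ell^2(\mathbb N)$ from $(\alpha^t)_t$ to the span of the sequences $(\alpha_l^t)_t$, for distinct $\alpha_l$, is
$$
(1-|\alpha|^2)^{-1/2}\prod_l\frac{|\alpha-\alpha_l|}{|1-\overline{\alpha_l}\alpha|},
$$
and each factor in the product is at most one.

**Lemma A.1.** *There are unit vectors $f^{(1)},\dots,f^{(2p)}\in\ell^2(\mathbb N)$ such that every $v\in\mathcal J$ has an expansion $v_t=e^{t/n}\sum_jb_jf^{(j)}_t$ with $\sum_j|b_j|\le C_p\|v\|$. Each $f=f^{(j)}$ has parameters $\alpha=r\zeta_k$ and $\tau=\tau_k$, for some $k$, such that for all $h\ge0$,*
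$$
\sum_tf_{t+h}\overline{f_t}=\alpha^h,\qquad\sum_{t<h}|f_t|^2\le\frac{2h}\tau,\qquad\sum_tt|f_t|^2\le4p\tau. \tag{A.1}
$$

*Proof.* List each $r\zeta_k$ twice, in order of increasing modulus, as $\alpha_1,\dots,\alpha_{2p}$. Let $f^{(j)}$ be the Taylor coefficients of $F_j$. Extending $v$ to all $t\ge0$ by its formula, we obtain the expansion with $\sum_j|b_j|^2=\sum_{t\ge0}r^{2t}|v_t|^2$.

To bound this sum, let $d=\lfloor n/(2p)\rfloor\ge n/(4p)$. For each $0\le t<d$, the sequence $l\mapsto v_{t+ld}$ has a generating function with denominator $\prod_k(1-\zeta_k^dz)^2$. Its numerator has degree less than $2p$ and is determined by the first $2p$ terms. Since $|\zeta_k|\le1$,
$$
|v_{t+ld}|\le C_p(l+1)^{2p}\max_{l'<2p}|v_{t+l'd}|.
$$
As $r^{2ld}\le e^{-l/(2p)}$, summing over $l$ and $t$ gives $\sum_{t\ge0}r^{2t}|v_t|^2\le C_p\|v\|^2$.

On the unit circle $|F_j|$ equals the modulus of its first factor. Hence $f$ has the same autocorrelation as $\sqrt{1-|\alpha|^2}\,(\alpha^t)_t$, which is the first identity. It follows that
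$$
\|f-e^{ih\arg\alpha}\mathsf S^hf\|^2=2-2|\alpha|^h\le2h/\tau,
$$
and $\mathsf S^hf$ vanishes before time $h$. This gives the second claim.

Finally, $\sum_tt|f_t|^2$ is the mean of $|F_j|^2\operatorname{Re}(zF_j'/F_j)$ on the circle. By our ordering,
$$
\operatorname{Re}\frac{zF_j'}{F_j}=\operatorname{Re}\frac{\alpha z}{1-\alpha z}+\sum_{l<j}\frac{1-|\alpha_l|^2}{|1-\alpha_lz|^2}\le\tau+2(2p-1)\tau\le4p\tau.\qquad∎
$$

**Lemma A.2.** *Let $T_0\le T\le\tau_k$ and $8T<n$, and let $\rho$ be the bound in Proposition 5.3. If*
$$
\Delta(x)^2\ge C_p(\Xi\tau_k/T)^{2p}\rho,
$$
*then, except with negligible probability, $\Theta_T$ contains a frequency within $\Xi/T$ of $\operatorname{Im}\omega_k$ modulo $2\pi$.*

*Proof.* Write $\zeta,a,\tau,\theta$ for $\zeta_k,a_k,\tau_k,\operatorname{Im}\omega_k$. Define
$$
Q(z):=\prod_{l\ne k}(z-\zeta_l)=\sum_jQ_jz^j,\qquad d_l:=|1-r^2\overline{\zeta_l}\zeta|,\qquad D:=\prod_{l\ne k}d_l.
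$$
Then $d_l\ge1/\tau$ and $d_l\ge|\zeta-\zeta_l|/3$. In particular $D\ge(2n)^{-p}$. Apply the distance formula to the points $r\zeta_l$, and multiply by $r^{-t}\le e$ on $[0,n)$. This gives
$$
\Delta(x)\le e\sqrt\tau\,|aQ(\zeta)|/D. \tag{A.2}
$$

Let $t_1$ be the start of the core of $[2T,3T)$, and let $w$ be the window of length $T/4$. Consider the functional
$$
\mathcal L(u):=\sum_tw_te^{-i\theta t}\sum_jQ_j\,u_{t_1+t+j}.
$$
Since $p\le T/4$, it involves only samples in the core. It annihilates every exponential in $x$ except the $k$th. As $|\zeta|^{3T}\ge(1-1/\tau)^{3\tau}\ge1/64$, we have
$$
|\mathcal L(x)|\ge|aQ(\zeta)|\,T/512. \tag{A.3}
$$

The response of $\mathcal L$ to $(e^{i\varphi t})_t$ has modulus $|Q(e^{i\varphi})\,\widehat w(\theta-\varphi)|$. By Lemma 3.1, this is negligible when $|\varphi-\theta|\ge\Xi/T$. For the remaining $\varphi$,
$$
|e^{i\varphi}-\zeta_l|\le\Xi/T+(1-|\zeta|)+|\zeta-\zeta_l|\le2(\Xi\tau/T)\,d_l.
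$$
Parseval's identity therefore gives $\|\mathcal L\|\le2\sqrt T(2\Xi\tau/T)^{p-1}D$.

Suppose the pilot meets its error bound but has no frequency within $\Xi/T$ of $\theta$. Then $|\mathcal L(\widehat x)|$ is negligible, and hence at most $D$. Consequently
$$
|\mathcal L(x)|\le\|\mathcal L\|\sqrt\rho+D\le3\sqrt T(2\Xi\tau/T)^{p-1}D\sqrt\rho .
$$
Combining this with (A.2) and (A.3) gives $\Delta(x)\le C(2\Xi\tau/T)^p\sqrt\rho$. This contradicts the hypothesis when $C_p$ is large enough. ∎
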